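# OPTIMAL ACCURACY OF ROBUST STABILIZATION OF MINIMUM-PHASE LINEAR PLANTS UNDER HIGH-FREQUENCY MEASUREMENT NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider minimum-phase linear plants of order $n$ with parameters in a known compact set. The disturbance is bounded by $F$, and the measurement noise is bounded by $N$ and has no spectrum below the frequency $\Omega$. Put $L=\ln(e+N\Omega^n/F)$ and $\tau=2L/(\pi\Omega)$. For small $\tau$, the least worst-case steady-state error over all causal controllers is of order $\min\{N,F\tau^n\}$, and a linear controller attains this order. If the plant's transfer function determines its numerator, the least error is $(1+o(1))F\tau^n/n!$ as $L\to\infty$ and $\tau\to0$. In the same limit, a rational controller of order proportional to $L$ is necessary and sufficient for the rate $F\tau^n$.

## 1. INTRODUCTION

Output feedback suppresses disturbances by reacting quickly, whereas filtering of measurement noise makes it react slowly. This paper determines the best compromise when the noise is known to have high frequency.

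Furtat and Nekhoroshikh (2016) combined a cascade of first-order filters with finite-difference feedback; see also (Furtat et al., 2020). Their Theorem 3 gives an ultimate bound on the output of an uncertain minimum-phase plant. The bound is expressed through Lyapunov matrices and may involve derivatives of the noise. Its dependence on the noise frequency is not determined. Feedback by finite differences is also studied in (Karafyllis, 2008; Selivanov and Fridman, 2018).

For high-gain observers, additional states reduce the sensitivity to noise by a fixed power of the frequency (Astolfi and Marconi, 2015). The strongest accuracy estimates known to us are those for filtering differentiators (Levant and Livne, 2020) and the output feedback based on them (Hanan et al., 2021). If the $j$th integral of the noise is bounded by $\varepsilon_j$, they give an error of order $F(\varepsilon_j/F)^{n/(n+j)}$. For our noise $\varepsilon_j$ is of order $N\Omega^{-j}$, so this error is of order

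$$F\Omega^{-n}\rho^{\,n/(n+j)},\qquad \rho=N\Omega^n/F .$$

Those methods also cover nonlinear plants and do not need to know $N$ or $\Omega$. Exact limits for causal differentiation are obtained in (Seeber and Haimovich, 2026), for bounded noise with no spectral restriction.

Here the plant is linear, and $N$, $\Omega$, $F$ are known. With $L$ and $\tau$ as in the abstract, and $\tau$ small, we

1) replace the power of $\rho$ by $L^n$, using the filter and finite differences and assuming no smoothness of the noise;

2) show that no causal controller improves the order $\min\{N,F\tau^n\}$;

3) find the exact asymptotic error $F\tau^n/n!$ as $L\to\infty$, $\tau\to0$, under the identifiability condition (I) below;

4) show that rational controllers need order proportional to $L$ to reach this rate when $L$ is large.

The value $F\tau^n/n!$ is the error of predicting, over the horizon $\tau$, a signal whose $n$th derivative is bounded by $F$. Thus the noise acts asymptotically as a measurement delay $\tau$.

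Several ingredients are classical. The factor $2/\pi$ comes from the relation between attenuation and phase (Bode, 1945). The inverse Chebyshev filter is standard, and our second controller has the form of a disturbance observer (Shim and Jo, 2009). Lower bounds by indistinguishable signals are usual in optimal recovery and are used in (Seeber and Haimovich, 2026).

Section 2 formulates the problem. Section 3 treats the filters and Section 4 the controllers. Section 5 contains the lower bounds and the main result, Theorem 5. Sections 6 and 7 give an example and conclusions.

## 2. PROBLEM STATEMENT

The plant is

$$Q(p)z=kR(p)u+f,\qquad y=z+w,\qquad p=d/dt. \tag{1}$$

The polynomials $Q,R$ are monic, $\deg Q=n>m=\deg R$, $R$ is Hurwitz and $k>0$. The unknown triple $(Q,R,k)$ lies in a known compact set $\Xi$ of such triples. We realize (1) in observer form. Thus $z=z_u+x$, where $z_u$ is the zero-state response to $u$, and $Q(p)x=f$ with arbitrary initial values.

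Fix $F,N,\Omega>0$. The disturbance is measurable and $|f|\le F$. The noise belongs to the class $W$ of measurable functions on $\mathbb R$ such that $|w|\le N$, and $w*g=0$ for every Schwartz function $g$ whose Fourier transform is supported in $(-\Omega,\Omega)$. In particular, $W$ contains all sums $\sum A_i\sin(\omega_it+\varphi_i)$ with $\omega_i\ge\Omega$ and $\sum|A_i|\le N$.

A controller is any causal map $y\mapsto u$ for which the loop has a unique solution on every interval $[0,t]$. It may be nonlinear and time-varying, and may depend on $\Xi,F,N,\Omega$. Its accuracy is

$$\delta=\sup\ \limsup_{t\to\infty}|z(t)|,$$

the supremum being over plants, initial states, $f$ and $w$. The problem is to find the infimum $\delta^*$ of $\delta$ over all controllers.

Put $L=\ln(e+\rho)$ and $\tau=2L/(\pi\Omega)$. Then

$$Ne^{-L}\le F\Omega^{-n},\qquad\text{and}\qquad Fe^L\le2N\Omega^n\ \text{ if }L\ge2. \tag{2}$$

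The exact constant, but not the order, is obtained under the following condition.

**(I)** Points of $\Xi$ with the same transfer function $kR/Q$ have the same polynomial $kR$.

It holds if $Q$ and $R$ are coprime throughout $\Xi$, or if $R$ is known. In particular, it holds if $m=0$.

Below, $c,C$ are positive constants depending only on $\Xi$, unless stated otherwise. For a causal transfer function $G$, let $\|G\|$ be the total variation of its impulse response. This norm is submultiplicative, is unchanged by $s\mapsto\theta s$, and bounds $|G|$ in $\operatorname{Re}s\ge0$. For bounded $v$ we have $\limsup|Gv|\le\|G\|\limsup|v|$. The norm of a stable proper rational function with monic denominator of fixed degree is continuous in the coefficients. We also use the Carlson–Beurling inequality

$$\int|g|\,dt\le\Big(\int\big(|\hat g|^2+|\hat g'|^2\big)\,d\omega\Big)^{1/2}. \tag{3}$$

It follows from the Cauchy–Schwarz inequality with weight $1+t^2$ and Plancherel's theorem.

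## 3. HIGH-FREQUENCY FILTERING ALGORITHMS

The first filter is the cascade used in (Furtat and Nekhoroshikh, 2016), with equal time constants:

$$H(s)=(1+\mu s)^{-r}. \tag{4}$$

The second is an inverse Chebyshev filter. Fix $0<\beta\le1/2$, and let $r$ be the least odd integer not smaller than $(1+\beta)L/\beta$. Put $\Omega_0=(1-\beta)\Omega$, $\vartheta_j=(2j-1)\pi/(2r)$, and

$$H(s)=\prod_{j=1}^r\frac{\Omega_0+a_js}{\Omega_0+b_js},\qquad a_j=i\cos\vartheta_j,\qquad b_j=i\cos(\vartheta_j+i\beta). \tag{5}$$

This filter is real, and it is stable because $\operatorname{Re}b_j=\sinh\beta\sin\vartheta_j>0$. It is strictly proper because $r$ is odd. Define

$$\lambda_r=\sum_j b_j=\frac{\sinh\beta}{\sin(\pi/2r)},\qquad \tau_H=\frac{\lambda_r}{\Omega_0},\qquad \tilde H(s)=H(s/\tau_H).$$

The function $\tilde H$ depends only on $\beta$ and $r$.

*Theorem 1.* Let $w\in W$.

(a) Filter (4) with $\mu=6/\Omega$ satisfies $\limsup|Hw|\le CNe^{-r}$ for all $r\ge1$.

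(b) Filter (5) satisfies $\limsup|Hw|\le C_\beta Ne^{-L}$. For real $\omega$,

$$|\tilde H(i\omega)|\le1,\qquad|\tilde H'(i\omega)|\le C_\beta(1+|\omega|).$$

As $L\to\infty$, we have $\tilde H(s)\to e^{-s}$ locally uniformly in $\mathbb C$, and

$$\frac{\tau_H}{\tau}\to\kappa(\beta):=\frac{(1+\beta)\sinh\beta}{\beta(1-\beta)}.$$

Note that $\kappa(\beta)\to1$ as $\beta\to0$.

*Proof of Theorem 1.* We first show that, for $0<a<1$,

$$|H(i\Omega\xi)|+\Big|\frac d{d\xi}H(i\Omega\xi)\Big|\le\frac\varepsilon{|\xi|}\ \ (|\xi|\ge a)\quad\Longrightarrow\quad\limsup|Hw|\le C_a\varepsilon N. \tag{6}$$

Rescale time so that $\Omega=1$. Take a smooth $\chi$ supported in $(-1,1)$ and equal to one on $[-a,a]$. Up to a decaying transient, $Hw$ is the convolution over $\mathbb R$ of $w$ with the impulse response. The part of that response with Fourier transform $\chi H$ annihilates $w$. By (3), the remaining part has $L^1$ norm at most $C_a\varepsilon$. This proves (6).

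For (a), we have $|H(i\Omega\xi)|=(1+36\xi^2)^{-r/2}$. So (6) applies with $a=1/2$ and $\varepsilon=Cr10^{-r/2}\le C'e^{-r}$.

For (b), put $x=\Omega_0/\omega$ and let $\mathsf T_r$ be the Chebyshev polynomial. Then

$$H(i\omega)=\frac{\mathsf T_r(x)}{U(x)},\qquad U(x)=2^{r-1}\prod_j\big(x-\cos(\vartheta_j+i\beta)\big).$$

For real $x$,

$$|U(x)|^2=\mathsf T_r(x)^2+\sinh^2(r\beta),$$

since both sides are polynomials with the same leading coefficient and the same $2r$ roots. Hence $|H(i\omega)|\le1$.

The roots of $U$ are at distance at least $\beta/r$ from the real line, so $|U'/U|\le r^2/\beta$. Also $|\mathsf T_r'|\le r^2\max(1,|\mathsf T_r|)$ on $\mathbb R$. This is Markov's inequality on $[-1,1]$, and outside that interval $|\mathsf T_r'/\mathsf T_r|$ decreases from $r^2$. Therefore

$$\Big|\frac{dH}{dx}\Big|\le\frac{2r^2}\beta\,\frac{\max(1,|\mathsf T_r|)}{\sqrt{\mathsf T_r^2+\sinh^2(r\beta)}}\le\frac{2r^2}\beta, \tag{7}$$

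where we used $r\beta\ge1$.

For $|x|\le1$, the middle expression is at most $C_\beta r^2e^{-r\beta}$. This is at most $C'_\beta e^{-L}$, because $r\beta\ge(1+\beta)L$. Since $H=0$ at $x=0$, (6) applies with $a=1-\beta$ and gives the noise estimate.

Next, $\sum a_j=0$ and $|a_j|,|b_j|\le2$. For $|s|\le\lambda_r/4$ it follows that

$$\frac{\tilde H'(s)}{\tilde H(s)}=\sum_j\Big(\frac{a_j}{\lambda_r+a_js}-\frac{b_j}{\lambda_r+b_js}\Big)=-1+O\Big(\frac{r|s|}{\lambda_r^2}\Big).$$

We have $2\beta r/\pi\le\lambda_r\le r\sinh\beta$ and $\tilde H(0)=1$. This proves the convergence to $e^{-s}$, and the derivative bound for $|\omega|\le\lambda_r/4$. For $|\omega|>\lambda_r/4$, (7) gives $|\tilde H'(i\omega)|\le2r^2\lambda_r/(\beta\omega^2)\le C_\beta|\omega|$. The limit of $\tau_H/\tau$ follows from the definitions. Theorem 1 is proved.

## 4. SYNTHESIS OF CONTROL SYSTEM

Choose $D(s)=\sum_{i<n}d_is^i$ so that $s^n+kD(s)$ is Hurwitz for all values of $k$ in $\Xi$. One may take $D=\alpha(s+1)^{n-1}$ with large $\alpha$: then $n-1$ roots approach $-1$, and the last is asymptotic to $-k\alpha$.

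Let $\nabla_hv(t)=(v(t)-v(t-h))/h$ for $h>0$, and let $\nabla_0=p$. With filter (4), use the control law

$$(p+1)^mu=-\sum_{i=0}^{n-1}d_i\theta^{i-n}\nabla_h^i\hat y,\qquad\hat y=Hy. \tag{8}$$

If $h=0$ we require $r\ge n$, and the controller is then rational of order $r+m$. For $m=0$ and $h>0$, (8) has exactly the structure of (Furtat and Nekhoroshikh, 2016).

*Theorem 2.* There are $c_0\in(0,1]$ and $\theta_0>0$, depending only on $\Xi$, with the following property. If $\theta\le\theta_0$ and $r\mu+nh\le c_0\theta$, then the loop (1), (4), (8) is exponentially stable for all plants in $\Xi$. For every bounded measurable $w$,

$$\limsup|z|\le C\big(F\theta^n+\limsup|Hw|\big). \tag{9}$$

In particular, choose

$$r=n+\lceil L\rceil,\qquad\mu=6/\Omega,\qquad0\le h\le\mu,\qquad\theta=(r+n)\mu/c_0. \tag{10}$$

If $\tau\le c$ and $w\in W$, then $\limsup|z|\le CF\tau^n$ and $\limsup|u|\le CF$.

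*Proof of Theorem 2.* Put $R_0=(s+1)^m$. Put $M=(1-e^{-hs})/(hs)$, with $M=1$ if $h=0$. Define

$$K=H\sum_{i<n}d_i\theta^{i-n}s^iM^i,\qquad P=s^n+k\theta^{-n}D(\theta s).$$

Scaling and compactness give

$$\|s^j/P\|\le C\theta^{n-j},\qquad0\le j\le n. \tag{11}$$

Write $QR_0/R+kK=P(1+\Delta)$, where

$$\Delta=\frac{QR_0/R-s^n}P-k\sum_{i<n}d_i\theta^{i-n}\,\frac{s^{i+1}}P\,\frac{1-M^iH}s.$$

By polynomial division, $QR_0/R-s^n$ is a polynomial of degree less than $n$ plus a stable strictly proper function. Both are uniformly bounded in size on $\Xi$. By (11), the first term of $\Delta$ has norm at most $C\theta$ for $\theta\le1$.

The function $M^iH$ is the Laplace transform of a probability measure with mean $r\mu+ih/2$. The impulse response of $(1-M^iH)/s$ is the tail of this measure, so its norm equals that mean. Hence

$$\|\Delta\|\le C\theta+C(r\mu+nh)/\theta\le1/2$$

for small $\theta_0$ and $c_0$.

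The characteristic function of the loop is $(1+\mu s)^rRP(1+\Delta)$, and it has no zeros in $\operatorname{Re}s\ge0$. The loop is an ordinary or retarded linear system, so it is exponentially stable (Hale and Verduyn Lunel, 1993). Up to decaying transients,

$$z=\frac1{1+\Delta}\Big(\frac{R_0}{RP}f-k\sum_{i<n}d_i\theta^{i-n}\frac{s^iM^i}P\,Hw\Big).$$

Now (9) follows from (11).

For the choice (10), we have $\Omega^{-1}\le\theta\le C\tau$. The bound on $z$ follows from (9), Theorem 1(a) and (2).

To bound the control, put $S=P(1+\Delta)$. Then $\|K/S\|\le C$ and

$$u=-\frac K{RS}f-\frac1{R_0}\Big(1-\frac{kK}S\Big)Kw.$$

Factor $s^iH=\mu^{-i}\big(\mu s/(1+\mu s)\big)^i(1+\mu s)^{-(r-i)}$. Theorem 1(a) and (2) give $\limsup|Kw|\le CF\sum_{i<n}(\theta\Omega)^{i-n}\le CF$. Theorem 2 is proved.

To obtain the best constant, we use filter (5) and compensate its delay by extrapolation.

*Theorem 3.* Assume (I). For each $\eta>0$ there are $L_0,\tau_0$, depending only on $\Xi$ and $\eta$, such that for $L\ge L_0$ and $\tau\le\tau_0$ some controller has

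$$\delta\le(1+\eta)F\tau^n/n!.$$

If $kR$ is known, this controller is linear, time-invariant and of order at most $C_\eta L$. Otherwise such a controller is switched on after an experiment on $[0,2]$.

*Proof of Theorem 3.* It suffices to obtain the bound with a factor that tends to one as $\eta\to0$. Fix $\beta$ with $\kappa(\beta)^n<1+\eta$.

1) *Extrapolation for a pure delay.* Let $\Lambda=(1+\varepsilon s)^{-2n}$. Let $A_\infty$ be the Taylor polynomial of degree $n-1$ of $e^s/\Lambda$ at zero, and put

$$V_\infty=(1-e^{-s}\Lambda A_\infty)/s^n.$$

Write $e^{-s}\Lambda=\mathbb Ee^{-sX}$, where $X=1+\varepsilon Y$ and $Y$ has the gamma distribution with shape $2n$. Define the polynomial $q(t)=\operatorname{Res}_{s=0}e^{st}A_\infty(s)/s^n$. Since $e^{-s}\Lambda A_\infty=1+O(s^n)$, we have $\mathbb Eq(t-X)=t^{n-1}/(n-1)!$. The impulse response of $V_\infty$ is therefore

$$\frac{t^{n-1}}{(n-1)!}-\mathbb E\big[q(t-X)1_{X\le t}\big]=\mathbb E\big[q(t-X)1_{X>t}\big].$$

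As $\varepsilon\to0$, the coefficients of $q$ tend to those of $(t+1)^{n-1}/(n-1)!$. Thus

$$\|V_\infty\|\le\mathbb E\int_0^X|q(-t)|\,dt\to\frac1{n!}.$$

Fix $\varepsilon$ so that $\|V_\infty\|<(1+\eta)/n!$. In the rest of this proof, constants may depend on $\eta$.

2) *Replacement of the delay by the filter.* Let $A_r$ be the Taylor polynomial of degree $n-1$ of $1/(\tilde H\Lambda)$. Put

$$\tilde T=\tilde H\Lambda A_r,\qquad\tilde V=(1-\tilde T)/s^n.$$

By Theorem 1(b), $A_r\to A_\infty$ as $L\to\infty$. Also $\tilde V\to V_\infty$ locally uniformly in a complex neighborhood of the imaginary axis, including the origin.

On that axis $|\tilde T|+|\tilde T'|\le C/(1+|\omega|)$ for large $L$. The same bound then holds for $s^j\tilde V$ and its derivative when $j<n$. By (3) and dominated convergence, $\|\tilde V-V_\infty\|\to0$. Moreover, the norms of $\tilde T$ and of $s^j\tilde V$, $j\le n$, remain bounded.

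Put $T(s)=\tilde T(\tau_Hs)$ and $V=(1-T)/s^n$. For large $L$,

$$\|V\|\le(1+\eta)\frac{\tau_H^n}{n!},\qquad\|s^jV\|\le C\tau_H^{n-j}\ \ (j\le n),\qquad\limsup|Tw|\le CF\Omega^{-n}. \tag{12}$$

The last estimate uses Theorem 1(b), (2) and $\|\Lambda A_r\|\le C$.

3) *The closed loop.* Let $B=kR$, and let $\hat B$ be the numerator of some point of $\Xi$. Put $\epsilon_B=\|\hat B/B-1\|$ and suppose $\epsilon_B\le1$.

Write $T=b/a$ and $V=g/a$. Here $a$ is the Hurwitz polynomial of degree $r+2n$ formed by the denominators of $H(s)$ and $\Lambda(\tau_Hs)$. We have $\deg b\le r+n-2$ and $\deg g=r+n$. Use the strictly proper controller

$$\hat B(p)g(p)u=-b(p)y, \tag{13}$$

which has order $r+n+m$. The characteristic polynomial of the loop is $Q\hat Bg+Bb=aB(1+\Delta)$, where

$$\Delta=\frac{\hat B}B(Q-s^n)V+\Big(\frac{\hat B}B-1\Big)s^nV.$$

By (12), $\|\Delta\|\le C(\tau+\epsilon_B)$ for small $\tau$. If this is less than one, the loop is stable and, up to transients,

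$$z=(1+\Delta)^{-1}\big((\hat B/B)Vf-Tw\big).$$

Using (12) and $\Omega^{-1}=\pi\tau/(2L)$, we obtain for large $L$

$$\limsup|z|\le\frac{(1+\epsilon_B)(1+\eta)^2+CL^{-n}}{1-C(\tau+\epsilon_B)}\cdot\frac{F\tau^n}{n!}. \tag{14}$$

If $kR$ is known, take $\hat B=B$.

4) *The experiment.* Otherwise, apply $u=0$ on $[0,1)$ and record $I=\int_0^1|y|\,dt$. A solution of $Q(p)x=0$ is determined by its values on $[0,1]$. Compactness of $\Xi$ therefore gives, for the solution of $Q(p)x=f$,

$$\sup_{[0,2]}|x|\le C\Big(\int_0^1|x|\,dt+F\Big)\le C(I+N+F).$$

On $[1,2)$ apply the constant input $A=(I+N+F)/\sigma$, with small $\sigma>0$. Then $y(1+\cdot)/A$ is within $C\sigma$ of the plant's step response in $L^1(0,1)$. By any fixed rule, select a point of $\Xi$ whose step response is nearest to these data, and let $\hat B$ be its numerator. The selected and true step responses differ by at most $2C\sigma$.

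The step response is analytic. Its restriction to $[0,1]$ thus determines $kR/Q$ and, by (I), also $kR$. By continuity and compactness, $\epsilon_B\to0$ as $\sigma\to0$, uniformly on $\Xi$. Choose $\sigma$ small and start (13) at $t=2$. Bound (14) does not depend on the state at that time. Theorem 3 is proved.

## 5. LIMITS OF ACCURACY

*Theorem 4.* For each $\eta\in(0,1)$ there are $L_0,\tau_0$, depending only on $\Xi$ and $\eta$, with the following property. Let $L\ge L_0$ and $\tau\le\tau_0$. For every controller and every plant in $\Xi$, there are an initial state, a disturbance $|f|\le F$ and a noise $w\in W$ such that

$$\limsup|z|\ge(1-\eta)F\tau^n/n!.$$

*Proof of Theorem 4.* We construct a noise pulse that conceals the effect of a disturbance for a time close to $\tau$, and then repeat it.

1) *The profile.* There are a real $\varphi\in C_c^\infty(-1,0)$, a point $t_*\in(-1,0)$ and $\varepsilon\in(0,1/2)$ such that

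$$|\varphi^{(n)}(t)|\le1-2\varepsilon\ \ (t\le t_*),\qquad\varphi(t_*)>(1-\eta)/n!. \tag{15}$$

To obtain them, take a function in $C_c^\infty(-1,0)$ with values in $[0,1)$ that is close to one in $L^1(-1,0)$. Integrate it $n$ times from $-\infty$, and cut the result off to the right of a point $t_*$ close to zero. Constants in this proof may depend on $\varphi$.

The function $\Phi(\zeta)=\int\varphi(t)e^{-\zeta t}dt$ is entire. Integration by parts gives, for every $j$,

$$|\Phi(\zeta)|\le C_j(1+|\zeta|)^{-j}e^{\max(\operatorname{Re}\zeta,0)}.$$

2) *Opening a spectral gap.* Put $\lambda=\Omega\tau=2L/\pi$ and $\zeta(s)=\lambda\arctan(s/\lambda)$. This function is analytic off the two rays $\{i\omega:|\omega|\ge\lambda\}$. It maps the right half-plane into $0<\operatorname{Re}\zeta<L$, and the left half-plane into $-L<\operatorname{Re}\zeta<0$.

For $|\omega|<\lambda$ we have $\zeta(i\omega)=i\lambda\operatorname{artanh}(\omega/\lambda)$, so $|\zeta(i\omega)|\ge|\omega|$. On the rays, the boundary values from the right and the left have real parts $L$ and $-L$.

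Define

$$\Psi(s)=\big(1-\zeta(s)^2/L^2\big)^{n+2}\,\Phi(\zeta(s)).$$

For $|s|\ge2\lambda$ and $\pm\operatorname{Re}s>0$, we have $\zeta=\pm L-\lambda\arctan(\lambda/s)$. There $|1-\zeta^2/L^2|\le C\lambda/|s|$. Everywhere else we use $|1-\zeta^2/L^2|\le(1+|\zeta|)^2$. Together with the decay of $\Phi$, these estimates give

$$|\Psi(s)|\le Ce^{\max(\operatorname{Re}\zeta,0)}(1+|\zeta|)^{-n-2}(1+|s|/\lambda)^{-n-2}, \tag{16}$$

with $C$ independent of $L$.

Let $\Psi_+(\omega)$ and $\Psi_-(\omega)$ be the boundary values at $i\omega$ from the right and the left. Let $\psi_\pm$ be their inverse Fourier transforms, which are real. Put $\psi=\psi_--\psi_+$. We need three facts.

First, $\Psi_+=\Psi_-$ on $|\omega|<\lambda$, so $\hat\psi$ vanishes there. On the rays $|\zeta|\ge L$, so (16) yields

$$\sup|\psi|\le\frac1{2\pi}\int|\hat\psi|\,d\omega\le Ce^LL^{-n-1}. \tag{17}$$

Second, by (16) we may close the contour in the right half-plane. This gives $\psi_+(t)=0$, and hence $\psi(t)=\psi_-(t)$, for $t\le0$.

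Third, (16) gives $|\Psi_-(\omega)|\le C(1+|\omega|)^{-n-2}$ for almost all $\omega$. On the rays this uses $(1+L)(1+|\omega|/\lambda)\ge1+|\omega|$. Also $\Psi_-(\omega)\to\Phi(i\omega)$ pointwise as $L\to\infty$. By dominated convergence, $\psi_-^{(j)}\to\varphi^{(j)}$ uniformly on $\mathbb R$ for $0\le j\le n$.

3) *One pulse.* Put $v(t)=F\tau^n\psi(t/\tau+t_*)$. Its Fourier transform vanishes on $(-\Omega,\Omega)$. By (17) and (2), $|v|\le CN/L$. For $t\le0$,

$$Q(p)v(t)=F\big(\psi_-^{(n)}(t/\tau+t_*)+O(\tau)\big).$$

For large $L$ and small $\tau$, (15) therefore gives

$$|v|\le N/2,\qquad|Q(p)v(t)|\le(1-\varepsilon)F\ \ (t\le0),\qquad v(0)\ge(1-\eta)F\tau^n/n!. \tag{18}$$

By the Riemann–Lebesgue lemma, the function

$$E(t)=|v(t)|/N+1_{t\le0}\Big(|Q(p)v(t)|/F+\sum_{i<n}|v^{(i)}(t)|\Big)$$

tends to zero as $t\to\pm\infty$.

4) *Repetition.* For $j\ge1$, choose $\ell_j\ge1$ such that $E(t)\le\varepsilon2^{-j}$ for $|t|\ge\ell_j$. Choose increasing times $t_j$ so that the intervals $[t_j-\ell_j,t_j+\ell_j]$ are disjoint and lie in $(0,\infty)$.

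Let $f_j(t)=(Q(p)v)(t-t_j)$ for $t\le t_j$, and $f_j(t)=0$ afterwards. Let $x_j$ be the solution of $Q(p)x_j=f_j$ that equals $v(t-t_j)$ for $t\le t_j$. For signs $\sigma_j=\pm1$, set

$$f=\sum_j\sigma_jf_j,\qquad x=\sum_j\sigma_jx_j,\qquad w=-\sum_j\sigma_jv(\cdot-t_j).$$

The series of initial values converges, and $Q(p)x=f$. Each time lies in at most one of the intervals, so (18) gives $|f|\le F$ and $|w|\le N$. The spectral gap is preserved under bounded pointwise convergence. Hence $w\in W$.

The measurement is

$$y=z_u+\sum_j\sigma_j\big(x_j-v(\cdot-t_j)\big).$$

Terms with index at least $j$ vanish on $[0,t_j]$. By causality and uniqueness, the number

$$Z_j=z_u(t_j)+\sum_{i<j}\sigma_ix_i(t_j)$$

depends only on $\sigma_1,\dots,\sigma_{j-1}$. Choose the signs successively so that $\sigma_jZ_j\ge0$. Then

$$|z(t_j)|\ge v(0)-\sum_{i>j}|v(t_j-t_i)|\ge v(0)-N2^{-j}.$$

Letting $j\to\infty$ and using (18) gives the claim. Theorem 4 is proved.

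The noise in this proof belongs to $W$ but is not a finite sum of sinusoids. We now combine the estimates.

*Theorem 5 (main result).* (a) There is $\tau_0>0$, depending only on $\Xi$, such that for all $F,N,\Omega$ with $\tau\le\tau_0$,

$$c\min\{N,F\tau^n\}\le\delta^*\le C\min\{N,F\tau^n\}.$$

The upper bound is attained by the linear controller (4), (8).

(b) If (I) holds, then as $L\to\infty$ and $\tau\to0$,

$$\boxed{\ \delta^*=(1+o(1))\,\frac F{n!}\Big(\frac2{\pi\Omega}\ln\frac{N\Omega^n}F\Big)^n\ }$$

In particular, this applies when $N,F$ are fixed and $\Omega\to\infty$.

*Proof of Theorem 5.* Part (b) follows from Theorems 3 and 4, since $L/\ln\rho\to1$.

In part (a), the choice (10) gives the upper bound $CF\tau^n$. For the bound $CN$, use (9) with $\theta\le\min\{\theta_0,(N/F)^{1/n}\}$ and $\|H\|=1$.

For $L\ge L_0$, the lower bound follows from Theorem 4 with $\eta=1/2$. Suppose $L<L_0$. If $\tau_0\le2/\pi$, then $\Omega\ge1$, so $|Q(i\Omega)|\le C\Omega^n$. Put $A=\min\{N,F/(C\Omega^n)\}$ and consider the two cases

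$$x=\pm A\sin\Omega t,\qquad w=-x,\qquad f=Q(p)x.$$

Both are admissible and give $y=z_u$, hence the same control. In at least one of them $\limsup|z|\ge A$. Finally, $\Omega^{-n}\ge(\tau/L_0)^n$. Theorem 5 is proved.

Thus the tolerance $\delta_1$ in (Furtat and Nekhoroshikh, 2016) cannot be prescribed arbitrarily for given $F,N,\Omega$. Theorem 5 identifies the threshold.

Our controllers have order $O(L)$. The next result shows that this growth cannot be avoided.

*Theorem 6.* There are $L_0,\theta_1,C$, depending only on $\Xi$, with the following property. Let $L\ge L_0$, $\Gamma\ge1$ and $\Gamma\tau\le\theta_1$. Suppose a proper rational controller of order $\nu$ stabilizes a plant in $\Xi$ with worst-case steady-state error at most $F(\Gamma\tau)^n$. Then

$$\nu+n\ge\frac L{4\ln(C\Gamma)}.$$

*Proof of Theorem 6.* Put $\theta=\Gamma\tau$. Up to transients, $z=((1-T)/Q)f-Tw$. Both transfer functions are stable, and $T$ has degree at most $\nu+n$. Testing with sinusoids, and using the maximum principle and (2), we obtain

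$$|1-T(s)|\le\theta^n|Q(s)|\ \ (\operatorname{Re}s\ge0),\qquad|T(i\omega)|\le2(\Gamma L)^ne^{-L}\ \ (|\omega|\ge\Omega). \tag{19}$$

For small $\theta_1$ we have $\theta^n|Q(s)|\le(\theta|s|+1/4)^n$. Hence $T_1=T/(2^{n+1}(1+\theta s)^n)$ is bounded by one in the right half-plane. At $\sigma=1/(4\theta)$ we have $|T(\sigma)|\ge1/2$, so $\ln|T_1(\sigma)|\ge-c_1$ with $c_1=c_1(n)\ge1$.

Let $J(a)$ be the mean of $\ln|T(i\omega)|$ over $[a,2a]$. For $a\ge\sigma$, the Poisson inequality and $|T_1|\le\min(1,|T|)$ on the axis give

$$-c_1\le\frac1\pi\int\frac{\sigma\ln|T_1(i\omega)|}{\sigma^2+\omega^2}\,d\omega\le\frac\sigma{5\pi a}J(a).$$

So $J(a)\ge-c_2\theta a$ with $c_2=20\pi c_1$. Take $a=L/(4c_2\theta)=\pi\Omega/(8c_2\Gamma)$. For large $L$ we have $\sigma\le a\le\Omega$, and $J(a)\ge-L/4$.

If $n\ln\Gamma\ge L/4$, the conclusion is immediate. Otherwise (19) gives $J(\Omega)\le-L/2$ for large $L$. Hence $J(a)-J(\Omega)\ge L/4$.

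For $\zeta\in\mathbb C$ and $b>0$, the mean of $\ln|i\omega-\zeta|$ over $[b,2b]$ differs from $\ln\max(b,|\zeta|)$ by at most an absolute constant $c_3$. Indeed, the difference is a continuous function of $\zeta/b$ that vanishes at infinity. Each zero of $T$ therefore contributes at most $2c_3$ to $J(a)-J(\Omega)$. Each pole contributes at most $\ln(\Omega/a)+2c_3$. Thus

$$L/4\le(\nu+n)\big(\ln(\Omega/a)+4c_3\big)\le(\nu+n)\ln(C\Gamma).$$

Theorem 6 is proved.

For bounded $\Gamma$, the order must grow linearly in $L$. For fixed $\nu$, within the range $\Gamma\tau\le\theta_1$, the loss factor satisfies $\Gamma\ge C^{-1}\rho^{1/(4(\nu+n))}$.

## 6. EXAMPLE

Take the plant family of (Furtat and Nekhoroshikh, 2016):

$$(p^4+q_3p^3+q_2p^2+q_1p+q_0)z=u+f,\qquad|f|\le1,$$

with $-1\le q_3\le0.1$, $|q_2|\le2$, $|q_1|\le3$ and $|q_0|\le1$. Here $kR=1$ is known, so no experiment is needed. For fixed $N$,

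$$\delta^*\sim\frac1{24}\Big(\frac{8\ln\Omega}{\pi\Omega}\Big)^4,\qquad\Omega\to\infty,$$

and this value is approached by the linear controllers (13). For comparison, the estimate for a fixed filtering order $j$ quoted in Section 1 is of order $\Omega^{-4j/(4+j)}$.

The three-tone noise used in that paper belongs to $W$ with $N=3$ and $\Omega=500$. Then $L\approx26$, $\tau\approx0.033$ and $F\tau^4/24\approx5\cdot10^{-8}$. Multiplying $N$ by $1000$ increases this expression by a factor of about $2.6$. These numbers evaluate the leading asymptotic term. They are not certified bounds at this value of $\Omega$.

## 7. CONCLUSION

For small $\tau$, the best steady-state accuracy of an uncertain minimum-phase plant under high-frequency noise is of order $\min\{N,F\tau^n\}$. A cascade filter with finite-difference feedback attains this order. Under (I), the exact asymptotic value as $L\to\infty$ and $\tau\to0$ is $F\tau^n/n!$. The results concern the steady state, and the transients may be large, especially during the experiment of Theorem 3. The exact constant without (I) is not determined here.
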